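# The cost of fixing the binary variables in ℓ₁ controlled tabular adjustment of two-way tables: polylogarithmic quasi-NP-hardness and a tight logarithmic relaxation gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Controlled Tabular Adjustment (CTA) protects a statistical table by moving every sensitive cell up or down by at least its protection level. The directions are often fixed in advance, which leaves a continuous problem suitable for interior-point methods. We study how much this must cost for two-way tables with the weighted $\ell_1$ distance, fixed totals, equal upper and lower protection levels, and no cell bounds. In this model a feasible choice of directions, if one exists, can be found in polynomial time.

We prove that no polynomial-time choice is within a constant factor of the optimum unless P = NP. With $s$ sensitive cells and any $\varepsilon>0$, none is within a factor $O((\log s)^{1/3-\varepsilon})$ unless NP has quasi-polynomial-time algorithms. This holds for unit weights if empty cells must remain empty, and for tables without empty cells if two different weights are allowed. We also prove unconditionally that the worst-case ratio between CTA and its interval relaxation is $\Theta(\log s)$. The best ratio achievable in polynomial time remains open between the hardness bound and $O(\log s)$.

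**Keywords** Controlled Tabular Adjustment, Statistical Disclosure Limitation, Hardness of Approximation, Kernel Functions, Nowhere-Zero Flows

**AMS 2010 subject classifications** 90C11, 90C35, 68Q17

## 1. Introduction

This paper deals with the $\ell_1$ Controlled Tabular Adjustment (CTA) problem for two-way tables: Given a set $\mathcal C$ of adjustable cells with weights $w_i\ge0$, and a subset $\mathcal S$ of $s\ge1$ sensitive cells with protection levels $p_i>0$, find cell deviations $x$ that attain

$$
\mathrm{OPT}=\min\Big\{\sum_{i\in\mathcal C}w_i|x_i| \ :\ Ax=0,\quad |x_i|\ge p_i\ \ (i\in\mathcal S)\Big\}. \tag{1}
$$

The system $Ax=0$ says that all row and column totals are preserved. Cells outside $\mathcal C$ are empty and must remain so. A table without such cells is called *complete*.

CTA is due to Dandekar and Cox [6] and Castro [2]. Each sensitive cell contributes a binary decision, its direction $d_i\in\{-1,1\}$, and these decisions have been treated in two ways.

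The first approach optimizes over them by mixed integer methods or metaheuristics; see [9], and [3] for the $\ell_2$ distance. The second approach fixes them beforehand [4]. The constraints then become $d_ix_i\ge p_i$, and the resulting *continuous CTA* is a Linear Optimization (LO) problem. A conic formulation of it is given in [15]. Lesaja, Oganian, Williams, Iacob and Iqbal [16] solve it with an Interior-Point Method (IPM) based on a new kernel function, and they note that fixing the directions may reduce the utility of the released table.

We ask how large this reduction has to be. A *rule with ratio* $\rho$ is a polynomial-time algorithm that, for every feasible instance, outputs directions whose continuous CTA has value at most $\rho\cdot\mathrm{OPT}$. Since LO is solvable in polynomial time, such a rule is equivalent to a $\rho$-approximation algorithm for (1).

There is reason to hope for a constant ratio. Problem (1) asks for a cheapest circulation with lower bounds on the absolute flow values. The closest earlier work that we know is by Chandrasekaran, Liu and Ravi [5], who study integer flows with all these bounds equal to one, that is, minimum-cost nowhere-zero flows. For symmetric costs they prove NP-hardness and give a 3-approximation. Their stronger inapproximability results use direction-dependent costs, which (1) does not have. We are not aware of a published superconstant lower bound for (1).

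Our main result, Theorem 4.2, is that **no rule has a constant ratio unless P = NP, and none has ratio $O((\log s)^{1/3-\varepsilon})$ unless NP has quasi-polynomial-time algorithms**. Unit weights suffice if empty cells are allowed, and two weights suffice for complete tables.

Our second result concerns the natural relaxation of (1) without binary variables,

$$
\mathrm{INT}=\min\big\{w^Ty\ :\ Ax^i=0,\quad x^i_i=p_i,\quad -y\le x^i\le y\ \ (i\in\mathcal S)\big\}. \tag{2}
$$

Here each sensitive cell has its own vector $x^i$. A feasible $x$ in (1) gives $y=|x|$ and $x^i=(p_i/x_i)x$, so $\mathrm{INT}\le\mathrm{OPT}$. Problem (2) is the symmetric case of the model of Fischetti and Salazar [8], in which an interval of radius $y_i$ is published for cell $i$. We show that **the worst-case value of OPT/INT is $\Theta(\log s)$**. The substance is the lower bound, Theorem 5.3. The upper bound combines standard tools and also gives a rule with ratio $O(\log s)$.

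The obstacle to both lower bounds is that the constraints of (1) are weak. Doubling a feasible $x$ creates slack in every constraint at once, and a large flow around a cycle makes all of its cells safe. We therefore nest many copies of one network, at decreasing scales, so that they share their cost. In the bad instances, every scale either incurs a cost of its own or makes the flow less evenly distributed. A kernel function of linear growth shows that these losses add up.

Recursive substitution has been used to amplify hardness before, for instance in [11, 12]. The accumulation of a convexity defect over scales is familiar from lower bounds for diamond graphs [14]. The new ingredient is a device, called a sweep, that keeps forcing such a defect after the flow has been scaled up.

Section 2 translates tables into networks. Section 3 introduces the kernel functions, the substitution and the sweeps. Section 4 proves the hardness theorem, Section 5 determines the relaxation gap, and Section 6 discusses what remains open.

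## 2. Tables and networks

A *network* is a loopless directed multigraph whose arcs have weights $w_e\ge0$ and levels $p_e\ge0$. An arc is sensitive if $p_e>0$. Flow values may have either sign. A flow $x$ is *safe* if $|x_e|\ge p_e$ for all $e$, and its *cost* is $\sum_e w_e|x_e|$. We define OPT and INT for networks by reading $Ax=0$ as flow conservation at every vertex.

A table is a network: the rows and columns are the vertices, and each adjustable cell is an arc from its row to its column.

Conversely, given a network, take a row for each arc and a column for each vertex. The row of $e=(u,v)$ has two adjustable cells, in columns $u$ and $v$, with deviations $-x_e$ and $x_e$. Both get weight $w_e/2$, and one of them gets level $p_e$. This preserves OPT, INT and $s$.

The next lemma lets us use arbitrary weights, including zero, in the hardness proof.

**Lemma 2.1**
Consider a connected network with $m$ arcs, integer weights and integer levels. Let $F,Y$ be positive integers and $\rho>0$. In time polynomial in $m,F,Y,\lceil\rho\rceil$ and the largest weight and level, one can construct a number $Y'$, a table with unit weights, and a complete table with two distinct weights, such that the following hold. Both tables have the same $s$ as the network.

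(i) If the network has a safe circulation $x$ of cost at most $Y$ with $\|x\|_\infty\le F$, then both tables have $\mathrm{OPT}\le Y'$.

(ii) If the network has $\mathrm{OPT}\ge\rho Y$, then both tables have $\mathrm{OPT}\ge\rho Y'/4$.

*Proof*
Replace each arc $e$ by a path of $mFw_e+1$ arcs of weight 2, one of which has level $p_e$. The corresponding table has unit weights. Put $Y'=4mFY$. In case (i) its optimum is at most $2(mFY+mF)\le Y'$. In case (ii) it is at least $2mF\rho Y=\rho Y'/2$.

For the complete table, make every empty cell adjustable with weight $W=\lceil\rho Y'\rceil+|\mathcal C|$, where $\mathcal C$ is the set of old adjustable cells. Property (i) persists.

In case (ii), suppose that a safe $x$ costs less than $\rho Y'/4$. Its total absolute deviation on the new cells is then below $1/4$. Move the flow of each new cell to a path of old cells with the same ends. This does not increase the cost, because $W\ge|\mathcal C|$, and it changes each old cell by less than $1/4$. The levels are integers, so twice the resulting circulation is safe. It costs less than $\rho Y'/2$, a contradiction. □

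## 3. Kernel functions and recursive networks

### 3.1. Kernel functions of linear growth

For $0<q\le1$ define

$$
\psi(t)=\int_1^{|t|}(1-\xi^{-q})\,d\xi\quad(|t|\ge1),\qquad \psi(t)=0\quad(|t|\le1). \tag{3}
$$

This function is even, convex and continuously differentiable, and $0\le\psi(t)\le|t|$. For $q=1$ and $t\ge1$ it equals $t-1-\ln t$. On $t\ge1$ it has the form of the linear-growth kernel functions in [1], with a different range of the parameter.

We need two estimates of the defect in Jensen's inequality. One covers a spread-out perturbation, and the other covers a few large values.

**Lemma 3.1**
Let the real numbers $\sigma_1,\dots,\sigma_k$ have mean $\sigma\ge1$, and put $J=\frac1k\sum_i\psi(\sigma_i)-\psi(\sigma)$.

(a) If $\frac1k\sum_i|\sigma_i-\sigma|\ge2\delta\sigma$ with $0\le\delta\le1$, then $J\ge\frac q8\,\sigma^{1-q}\delta^2$.

(b) In all cases, $J\ge\frac q{16}\,\sigma^{-q}\cdot\frac1k\sum_{i:\,\sigma_i\ge2\sigma}\sigma_i$.

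*Proof*
The number $J$ is the mean of the nonnegative terms $\psi(\sigma_i)-\psi(\sigma)-\psi'(\sigma)(\sigma_i-\sigma)$. For $\sigma_i\ge\sigma$ such a term equals

$$
\int_\sigma^{\sigma_i}(\sigma^{-q}-\xi^{-q})\,d\xi=\sigma^{1-q}\psi(\sigma_i/\sigma).
$$

With $u_i=\max(\sigma_i/\sigma-1,0)$ we get

$$
J\ge\sigma^{1-q}\,\frac1k\sum_i\psi(1+u_i). \tag{4}
$$

On $(1,2)$ we have $\psi''\ge q/4$. Thus $\psi(1+u)\ge qu^2/8$ for $0\le u\le1$, and by convexity $\psi(1+u)\ge qu/8$ for $u\ge1$.

In (a), the deviations $\sigma_i-\sigma$ sum to zero, so the $u_i$ have mean at least $\delta$. Apply Jensen's inequality to (4). For (b), note that $\sigma_i\ge2\sigma$ implies $u_i\ge\sigma_i/(2\sigma)\ge1$. □

### 3.2. Wires and modules

A *wire* is a network with a source and a sink. Its flows are conserved at all other vertices, and the *value* of a flow is the net outflow of the source. The wire $N_0$ is a single arc with weight 1 and level 1. To *close* a wire is to add an arc from the sink to the source with weight and level zero.

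**Definition 3.2**
A *module* $\mathcal M$ consists of a network called its *core*, an additional source and sink, $n$ *inlets* leading from the source to core vertices, and $n$ *outlets* leading from core vertices to the sink. Inlets and outlets are called *slots*.

A flow in a module has *load* $\sigma$ if its value is $n\sigma$. The slot flows $\sigma_1,\dots,\sigma_{2n}$ then have mean $\sigma$. The *gain* of the flow is

$$
G=(\text{cost on the core})+\frac1{2n}\sum_i\psi(\sigma_i)-\psi(\sigma)\ \ge0. \tag{5}
$$

Negating a flow preserves safety, cost and gain. When estimating gains we may therefore assume that the load is nonnegative.

From a module $\mathcal M$ and a wire $N$ we build a wire $\mathcal M[N]$ as follows.

1. Replace every slot by a copy of $N$ whose weights are divided by $2n$.
2. Divide all levels by $n$ and multiply all weights by $n$.
3. Add in series a *guard* arc with weight 0 and level 1.

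The second operation is a change of units, since dividing the flows by $n$ preserves safety and cost. Hence a safe flow of value $\sigma$ in $\mathcal M[N]$ consists of a module flow of load $\sigma$, with $|\sigma|\ge1$, that is safe on the core, together with safe flows of values $\sigma_i$ in $N$. If the latter have costs $C_i$, the total cost is

$$
C=(\text{cost on the core})+\frac1{2n}\sum_iC_i. \tag{6}
$$

**Definition 3.3**
Fix $q$ and a number $h\ge1$. A wire has *index* $\theta\in[0,h]$ if every safe flow of value $\sigma$ and cost $C$ satisfies

$$
2C\ge\Phi_\theta(\sigma):=\psi(\sigma)+|\sigma|+\theta\Big(1-\frac{|\sigma|}h\Big).
$$

The wire $N_0$ has index 0. Since $\Phi_\theta\ge\theta$, closing a wire of index $\theta$ gives a network with $\mathrm{OPT}\ge\theta/2$.

**Lemma 3.4**
If $N$ has index $\theta$, then every safe flow of value $\sigma$ and cost $C$ in $\mathcal M[N]$ satisfies $2C\ge\Phi_\theta(\sigma)+G$, where $G$ is the gain of its module flow.

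*Proof*
Insert $2C_i\ge\Phi_\theta(\sigma_i)$ into (6). The function $\Phi_\theta-\psi$ is convex because $\theta\le h$. Its mean over the $\sigma_i$ is therefore at least its value at $\sigma$, and the claim follows from (5). □

### 3.3. Sweeps

**Definition 3.5**
A *sweep of amplitude* $Q$ is a directed path in the core with arcs $0,1,\dots,4Q$. Each of its $4Q$ inner vertices meets one slot and no other arc outside the path. In order, these slots are $Q$ outlets, $2Q$ inlets and $Q$ outlets.

Let $c_j$ be the number of inlets minus the number of outlets at the first $j$ inner vertices. Then $c_0=c_{4Q}=0$, $c_Q=-Q$ and $c_{3Q}=Q$. By conservation, the arc flows $x_j$ satisfy

$$
|x_j-x_0-\sigma c_j|\le\sum_{\text{slots } i\text{ of the sweep}}|\sigma_i-\sigma|. \tag{7}
$$

Thus nearly uniform slot flows and a moderate $|x_0|$ force a change of sign along the sweep. A safe flow can change sign only by a jump.

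**Lemma 3.6**
If a flow is safe on a sweep and $x_Q<0<x_{3Q}$, then $x_j\le0<x_{j+1}$ for some $j$ with $Q\le j<3Q$. The inlet between these two arcs carries at least $p_j+p_{j+1}$.

*Proof*
Take the last $j<3Q$ with $x_j\le0$. The inlet carries $x_{j+1}-x_j=|x_{j+1}|+|x_j|$. □

## 4. Hardness of choosing the directions

We reduce from the following form of the PCP theorem. In a 3CNF-5 formula, every clause has three literals on distinct variables, and every variable occurs in exactly five clauses.

**Theorem 4.1** (Feige [7])
There is $\varepsilon_0\in(0,1)$ such that it is NP-hard to distinguish satisfiable 3CNF-5 formulas (*yes-instances*) from those in which every assignment violates at least a fraction $\varepsilon_0$ of the clauses (*no-instances*).

**Theorem 4.2**
Consider problem (1), restricted either to tables with unit weights in which empty cells are allowed, or to complete tables with two distinct weights.

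(a) No rule has a constant ratio unless P = NP.

(b) For every $\varepsilon>0$, no rule has ratio $O((\log s)^{1/3-\varepsilon})$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log n)^{O(1)}})$.

(c) No rule has ratio $o\big((\log s/\log\log s)^{1/3}\big)$ unless 3SAT with $k$ variables can be decided in time $2^{o(k)}$.

The proof takes six steps. It depends on an integer $R\ge3$, which will be proportional to the gap. Throughout this section,

$$
q=1,\qquad h=R,\qquad \beta=\varepsilon_0/35,\qquad \kappa=10^{-7}\beta^2.
$$

**Step 1:** *Express the formula as a circulation problem with lists of allowed values.*

Build a digraph $D$ with a hub $o$ and a vertex for each variable, literal and clause. Its arcs $e$ and their lists $L_e$ are as follows.

| Arc | List |
|---|---|
| $o\to$ variable | $\{5\}$ |
| variable $\to$ each of its two literals | $\{0,5\}$ |
| literal $\to$ each clause containing it | $\{0,1\}$ |
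| literal $\to o$ | $\{0,1,\dots,5\}$ |
| clause $\to o$ | $\{1,2,3\}$ |

A formula with $M$ clauses has $3M/5$ variables, so $D$ has $m=7M$ arcs. Every vertex other than $o$ has degree at most 7.

A yes-instance has a circulation $(k_e)$ with $k_e\in L_e$. Indeed, let each true literal receive 5 units, send one unit to each of its clauses, and return the rest to $o$.

For no-instances we need a robust converse. Suppose that each arc carries two real numbers, $f_e$ at its tail and $f'_e$ at its head, and that at every vertex

$$
\sum_{e\text{ entering}}f'_e=\sum_{e\text{ leaving}}f_e. \tag{8}
$$

Call $e$ *good* if some $k_e\in L_e$ is within $1/8$ of both $f_e$ and $f'_e$, and *bad* otherwise.

**Lemma 4.3**
In a no-instance, at least $\beta m$ arcs are bad.

*Proof*
If all arcs at a vertex other than $o$ are good, then the integers $k_e$ are conserved there, since the rounding error in (8) is at most $7/8$.

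Call a variable good if all arcs at it and at its two literals are good. Exactly one literal of a good variable then has rounded inflow 5. Make that literal true, and assign the remaining variables arbitrarily.

Suppose that a clause has three good variables and a good arc to $o$. It receives a rounded unit from one of its literals. That literal has positive rounded inflow, so it is true. Hence every violated clause has a bad arc to $o$ or a variable that is not good. One bad arc accounts in this way for at most five clauses, so at least $\varepsilon_0M/5=\beta m$ arcs are bad. □

**Step 2:** *Construct the module.*

Put $U=64R$ and $Q=RU$. The core of $\mathcal M$ is obtained from $D$ by replacing every arc $e$ with a sweep of amplitude $Q$. There are no other slots, so the module has $2n=4RUm$ slots. Arc $j$ of the sweep of $e$ gets the level

$$
p_{e,j}=\min_{k\in L_e}|Uk+c_j|. \tag{9}
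$$

Arc 0 of each sweep gets weight $1/(R^3Um)$. All other core arcs get weight zero.

**Step 3:** *Bound the cost of the module for a yes-instance.*

Send one unit through every slot and put $x_{e,j}=Uk_e+c_j$, where $(k_e)$ is the circulation of Step 1. This flow has load 1, and it is safe on the core by (9). Its cost on the core is at most $5/R^3$.

**Step 4:** *Bound the gain of the module for a no-instance.*

**Lemma 4.4**
In a no-instance, every flow in $\mathcal M$ that is safe on the core and has load $1\le|\sigma|\le R$ has gain at least $\kappa/R^2$.

*Proof*
Assume $\sigma>0$. For each arc $e$ of $D$ put

$$
f_e=\frac{x_{e,0}}{\sigma U},\qquad f'_e=\frac{x_{e,4Q}}{\sigma U},\qquad \Delta_e=\frac1{\sigma U}\sum_{\text{slots }i\text{ of }e}|\sigma_i-\sigma|.
$$

These numbers satisfy (8), and (7) gives $|f_e-f'_e|\le\Delta_e$. We claim that every bad arc has at least one of the following properties:

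- (I) $\Delta_e\ge1/32$;
- (II) $|f_e|\ge R/2$;
- (III) some inlet of its sweep carries at least $U/32$.

Suppose that $e$ is bad and has neither (I) nor (II). Then $\operatorname{dist}(f_e,L_e)>3/32$, because otherwise $e$ would be good. By (7),

$$
\big|x_{e,j}/\sigma-(Uf_e+c_j)\big|<U/32\quad\text{for all }j. \tag{10}
$$

Since $c_Q=-RU$, $c_{3Q}=RU$ and $|f_e|<R/2$, we have $x_{e,Q}<0<x_{e,3Q}$.

Take $j$ from Lemma 3.6. Applying (10) to $j$ and $j+1$, with $c_{j+1}=c_j+1$, gives $|Uf_e+c_j|<U/32+1$. Therefore

$$
p_{e,j}\ge U\operatorname{dist}(f_e,L_e)-|Uf_e+c_j|>\frac U{16}-1\ge\frac U{32}.
$$

Lemma 3.6 now yields (III), which proves the claim.

By Lemma 4.3, one of the three properties holds for at least $\beta m/3$ arcs.

Case I: The mean of $|\sigma_i-\sigma|$ over all slots is at least

$$
\frac{(\beta m/3)(\sigma U/32)}{4RUm}=\frac{\beta\sigma}{384R}.
$$

Lemma 3.1(a) with $\delta=\beta/(768R)$ gives $G\ge\beta^2/(8\cdot768^2R^2)$.

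Case II: The cost on the core is at least

$$
\frac{\beta m}3\cdot\frac{\sigma UR}2\cdot\frac1{R^3Um}\ge\frac\beta{6R^2}.
$$

Case III: We have $U/32=2R\ge2\sigma$, so Lemma 3.1(b) gives

$$
G\ge\frac1{16\sigma}\cdot\frac{(\beta m/3)(U/32)}{4RUm}\ge\frac\beta{6144R^2}.
$$

In each case $G\ge\kappa/R^2$. □

**Step 5:** *Iterate the module.*

Put $T=R^3$ and $N_{t+1}=\mathcal M[N_t]$ for $0\le t<T$, and close the wire $N_T$.

For a yes-instance, use the flow of Step 3 in every copy of the module. By (6), each substitution adds at most $5/R^3$ to the cost of a safe flow of value 1. Thus

$$
\mathrm{OPT}\le1+5T/R^3=6. \tag{11}
$$

For a no-instance, Lemma 4.4 and $G\ge0$ give

$$
G\ge\frac\kappa{R^2}\Big(1-\frac{|\sigma|}R\Big)\quad\text{for every load with }|\sigma|\ge1.
$$

By Lemma 3.4 and induction, $N_t$ has index $t\kappa/R^2$. These indices are admissible because $T\kappa/R^2=\kappa R\le h$. Thus

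$$
\mathrm{OPT}\ge\kappa R/2. \tag{12}
$$

**Step 6:** *Estimate the size and choose $R$.*

The module has $O(R^2m)$ arcs, so the closed network is connected and has $(Rm)^{O(T)}$ arcs.

Each substitution halves the existing weights and divides the existing levels by $n$. The new weights are $0$ or $2/R^2$, and the new levels are multiples of $1/n$. Multiplying all weights by $2^TR^2$ and all levels by $n^T$ therefore makes the data integral. After this scaling, the data, the flow values behind (11) and the cost bound in (11) are all at most $(Rm)^{O(T)}$.

Apply Lemma 2.1 with $\rho=\kappa R/12$. In time $2^{O(R^3\log(Rm))}$ we obtain a table of either required kind with

$$
\log s=O\big(R^3\log(Rm)\big),
$$

and with a gap of $\kappa R/48$ between yes-instances and no-instances. A rule with a smaller ratio, followed by the solution of one LO problem, distinguishes the two cases.

For (a), let $R$ be a sufficiently large constant. The reduction is then polynomial.

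For (b), we may assume $\varepsilon<1/3$. Let $R=\lceil\log m\rceil^r$ with an integer $r\ge1/\varepsilon$. The reduction is quasi-polynomial, and $\log s=O(R^{3+1/r})$. Since $(3+1/r)(1/3-\varepsilon)<1$, we have $(\log s)^{1/3-\varepsilon}=o(R)$.

For (c), the reduction of Theorem 4.1 turns a 3SAT formula with $k$ variables into an instance with $m=k^{O(1)}$. Let $R=\lceil k^{1/4}\rceil+2$. The running time is $2^{o(k)}$, and $\log s=O(R^3\log R)$, so the stated ratio is $o(R)$. This completes the proof of Theorem 4.2. □

**Remark 4.5**
The theorem remains true if the released table must be nonnegative. Give every adjustable cell an original value that exceeds all deviations used for the yes-instances. Their solutions stay feasible, and the optimum of a no-instance cannot decrease.

## 5. The gap of the interval relaxation

### 5.1. The upper bound

We treat each order of magnitude separately, as is usual in survivable network design [10], and use three published results.

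- **Sums of circuits** (Seymour [17]). Let $y\ge0$ be a vector on the edges of an undirected graph. Suppose that, in every cut, no entry of $y$ exceeds the sum of the other entries. Then $y$ is a nonnegative combination of incidence vectors of cycles.
- **Network design** (Jain [13]). Let $0\le z\le1$ have sum at least 2 on every cut that separates one of some prescribed vertex pairs. Then a subgraph of weight at most $2w^Tz$, with two edge-disjoint paths for each pair, can be found in polynomial time. The algorithm does not need to know $z$.
- **Six-flows** (Seymour [18]; Younger [19] for the algorithm). Every network whose underlying graph has no bridge has an integer circulation $g$ with $1\le|g_e|\le5$ on all arcs. It can be found in polynomial time.

The resulting rule is shown in Figure 1. Paths, cycles and cuts refer to the underlying undirected graph.

> **Input:** a network for which (2) is feasible.
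>
> 1. Solve (2), and replace $y$ by the componentwise maximum of the vectors $|x^i|$.
> 2. For each integer $j$, put $\mathcal S_j=\{e\in\mathcal S: 11^{j-1}<y_e\le11^j\}$.
> 3. For each nonempty $\mathcal S_j$, run Jain's algorithm for the pairs of ends of its arcs. Add $\mathcal S_j$ to the output, delete all bridges, and call the result $B_j$.
> 4. Find a six-flow $g^j$ on each $B_j$, and extend it by zero.
> 5. Put $x=2\sum_j11^jg^j$, and output the signs of $x$ on $\mathcal S$.

Figure 1. A rule for fixing the binary variables

**Proposition 5.1**
The circulation $x$ of Figure 1 is safe and costs at most $660(3+\log_{11}s)\,\mathrm{INT}$. In particular, (1) is feasible exactly when (2) is.

*Proof*
Let $e\in\mathcal S_j$. One of the two paths between its ends avoids $e$, so $e\in B_j$. Let $k\ge j$ be the largest index with $g^k_e\ne0$. Then

$$
|x_e|\ge2\Big(11^k-5\sum_{i<k}11^i\Big)=11^k\ge y_e\ge p_e.
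$$

For the cost, note that each vector $|x^i|$ satisfies Seymour's cut condition, and hence so does their maximum $y$. Write $y=\sum_Z\lambda_Z\chi_Z$, where $Z$ ranges over cycles. For a cycle that meets $\mathcal S$, let $\mu(Z)$ be the least $y_e$ with $e\in Z\cap\mathcal S$.

Let $y^j$ be the part of this sum formed by the cycles that meet $\mathcal S_j$ and have $\mu(Z)>11^{j-1}/(2s)$. Such a cycle satisfies $\mu(Z)\le11^j<22s\,\mu(Z)$. Consequently,

$$
\sum_jy^j\le(3+\log_{11}s)\,y. \tag{13}
$$

Each cycle with $\mu(Z)\le11^{j-1}/(2s)$ uses one of at most $s$ arcs with $y_e\le11^{j-1}/(2s)$. The coefficients of these cycles therefore sum to at most $11^{j-1}/2$. Hence $y^j_e\ge11^{j-1}/2$ for all $e\in\mathcal S_j$.

Put $z=\min(1,2y^j/11^{j-1})$, componentwise. Then $z_e=1$ on $\mathcal S_j$. A cut that separates the ends of $e\in\mathcal S_j$ contains $e$, and every cycle through $e$ crosses it again. So $z$ has sum at least 2 on this cut. It follows that

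$$
w(B_j)\le3w^Tz\le66\cdot11^{-j}\,w^Ty^j.
$$

The cost of $x$ is at most $10\sum_j11^jw(B_j)$, and (13) completes the proof. □

**Remark 5.2**
Theorem 4.2 needs either empty cells or unequal weights. For a complete table with unit weights and at least two rows and two columns, define $\mathcal S_j$ using $p_e$ in place of $y_e$. Let $B_j$ consist of one 4-cycle through each cell of $\mathcal S_j$. The same formula then gives a safe $x$ of cost at most $440\sum_ep_e\le440\,\mathrm{OPT}$.

### 5.2. The lower bound

**Theorem 5.3**
There are a constant $c>0$ and feasible two-way tables, with empty cells, nonnegative weights and arbitrarily large $s$, such that $\mathrm{INT}\le1$ and $\mathrm{OPT}\ge c\log s$.

To obtain the full logarithm we need a constant gain each time the network grows by a constant factor. A module that handles large loads is itself large. We therefore combine modules of many sizes and give the large ones a small share of the weight, which their large gain offsets. In this subsection $q=1/12$.

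For an integer $K\ge4$, put $Q=K^5$ and $P=KQ=K^6$. The core of the module $\mathcal M_K$ is a directed path formed by $K$ consecutive sweeps of amplitude $Q$. Every core arc has weight 0 and level $P$. In addition, each of the two ends of the path has $P$ inlets and $P$ outlets. The module has $8P$ slots and at most $5P$ core arcs.

**Lemma 5.4**
Every flow in $\mathcal M_K$ that is safe on the core and has load $1\le|\sigma|\le K^6$ has gain

$$
G\ge2^{-11}q\,K^{-1/2}\min\big(|\sigma|/K^2,\ K\big).
$$

*Proof*
Assume $\sigma>0$, and let $\Delta=\sum_i|\sigma_i-\sigma|$, summed over all slots.

If $\Delta\ge\sigma Q$, then Lemma 3.1(a) applies with $\delta=1/(16K)$ and gives $G\ge2^{-11}q\,\sigma^{1-q}/K^2$.

Suppose that $\Delta<\sigma Q$. The flow on a core arc equals the net slot inflow at all earlier vertices of the path. Hence $|x_j-\sigma c_j|\le\Delta$ in every sweep, and so $x_Q<0<x_{3Q}$. By Lemma 3.6, each of the $K$ sweeps has an inlet that carries at least $2P\ge2\sigma$. Lemma 3.1(b) gives

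$$
G\ge\frac q{16}\,\sigma^{-q}\,\frac{2PK}{8P}=\frac q{64}\,\sigma^{-q}K.
$$

In both cases the claim follows from $\sigma^{-q}\ge K^{-1/2}$. □

*Proof of Theorem 5.3*

*Construction.* Fix an integer $T\ge2$, and put $h=T$ and $K_i=4^{2^i}$. Let $I$ be the least index with $K_I\ge T$, so that $K_I\le T^2$. Let $\pi_0,\dots,\pi_I$ be proportional to $K_i^{-1/2}=2^{-2^i}$ and sum to one. The normalizing sum lies in $[1/2,1)$, and therefore

$$
\pi_i\ge K_i^{-1/2},\qquad \sum_i\pi_i2^i\le2\sum_{i\ge0}2^{i-2^i}<3. \tag{14}
$$

Define $W_t=N_0$ for $t\le0$. For $1\le t\le T$, let $W_t$ be the series connection of the wires

$$
\mathcal M_{K_i}[W_{t-2^i}],\qquad i=0,\dots,I,
$$

where the weights of the $i$-th wire are multiplied by $\pi_i$. Our network is obtained by closing $W_T$.

*Size.* The number $a_t$ of arcs of $W_t$ satisfies $a_t\le\sum_i14K_i^6a_{t-2^i}$ for $t\ge1$. Since $14\sum_iK_i^{-3}<1$, induction gives $a_t\le(4^tK_I)^9$ for $t\ge-2^I$. Thus $\log s=O(T)$. There are at least $T$ guards, so $s\ge T$.

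*The value of INT.* The only arcs of positive weight are the copies of $N_0$, which we call base arcs. Consider the circulation $\bar x$ in which every module has load 1 and all of its slot flows equal 1, in the units of that module. It costs 1, and every guard and base arc carries exactly its level. Put $y=\bar x$ on the base arcs, and take $y$ sufficiently large on all other arcs. Then $\bar x$ serves in (2) for every guard and base arc.

For a core arc of a copy of $\mathcal M_K$, send $P$ units along the whole core path. Put flow $1$ on the $P$ inlets at its first vertex, flow $-1$ on the $P$ inlets at its last vertex, and zero on its other slots. Inside the wires that replace the slots, use $\bar x$, $-\bar x$ and $0$, respectively. Extended by zero, this is a circulation bounded by $y$ in which the core arc carries its level. Hence $\mathrm{INT}\le1$, and (1) is feasible by Proposition 5.1.

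*The value of OPT.* Put $\gamma=2^{-17}q$ and $\theta_t=\gamma\max(t,0)/3$, so that $\theta_t\le h$. We show by induction that $W_t$ has index $\theta_t$. This is clear for $t\le0$.

Let $t\ge1$, and take a safe flow of value $\sigma$ and cost $C$ in $W_t$. Then $|\sigma|\ge1$. Let $G_i$ be the gain in the $i$-th outermost module. Since $\Phi_\theta$ is affine in $\theta$, Lemma 3.4 gives

$$
2C\ge\Phi_{\bar\theta}(\sigma)+\sum_i\pi_iG_i,\qquad \bar\theta=\sum_i\pi_i\theta_{t-2^i}. \tag{15}
$$

By (14), $\theta_t-\gamma\le\bar\theta\le\theta_t$. If $|\sigma|>h$, then $\Phi_{\bar\theta}(\sigma)\ge\Phi_{\theta_t}(\sigma)$, and we are done.

Otherwise, let $i\le I$ be the least index with $|\sigma|\le K_i^6$. If $i\ge1$, then $|\sigma|>K_{i-1}^6=K_i^3$. If $i=0$, then $|\sigma|\ge1=K_0^3/64$. In both cases Lemma 5.4 gives $G_i\ge\gamma K_i^{1/2}$, so $\pi_iG_i\ge\gamma$. Now (15) yields

$$
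2C\ge\Phi_{\bar\theta}(\sigma)+\gamma\ge\Phi_{\theta_t}(\sigma).
$$

This completes the induction. Hence $\mathrm{OPT}\ge\gamma T/6\ge c\log s$, and Section 2 turns the network into a table. □

## 6. Concluding remarks

We have studied the loss caused by fixing the directions in $\ell_1$-CTA for two-way tables with symmetric protection levels and no cell bounds. Feasible directions can be found efficiently, and the continuous problem can then be solved by an IPM. Nevertheless, unless P = NP, every polynomial-time procedure of this kind loses an unbounded factor on some tables. Unless NP has quasi-polynomial-time algorithms, the loss is not even $O((\log s)^{1/3-\varepsilon})$. These are worst-case statements, and they use protection levels of many different orders of magnitude.

The comparison with interval publication is settled up to a constant factor. Releasing one safe table can cost $\Theta(\log s)$ times as much as releasing intervals, and never more.

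We have not determined the exact approximation threshold. The exponent $1/3$ arises because a module of amplitude proportional to $R$ forces a gain of order only $R^{-2}$, so that a gap of order $R$ takes $R^3$ substitutions. In the other direction, Theorem 5.3 shows that a ratio $o(\log s)$ cannot be proved by comparison with (2) alone. It is open whether a stronger relaxation leads to such a ratio.
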